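# Minimax Estimation of Rank-Tracking Probabilities by Chaining Dynamic Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** A rank-tracking probability (RTP) is the chance that a risk factor that is high at one age is also high at later ages. The copula-based estimator of Zhang, Wu and Wu (2024) treats two ages. Its root mean squared error has order $n^{-1/3}$, plus a bias that persists when the copula family is wrong. We estimate RTPs at any fixed number $k$ of ages without a copula family. We assume $n$ subjects with a bounded number of noninformative visits, a positive density of visit pairs in adjacent age windows, and smooth margins. The copulas linking these windows must be Lipschitz in time, with conditional distributions of bounded variation. The joint exceedance probability is split into a Markov part of smoothness $\beta\ge1$ and a remainder of smoothness $\gamma\ge\beta$ and size $\delta$. If visits near all $k$ ages have a positive joint density, the minimax rate is $n^{-\beta/(2\beta+1)}+(\delta^kn^{-\gamma})^{1/(2\gamma+k)}$. If no subject is seen near all of them, it is $n^{-\beta/(2\beta+1)}+\delta$. With two ages and two derivatives, the first rate is $n^{-2/5}+(\delta/n)^{1/3}$, with no misspecification bias. For Markov outcomes with two derivatives, the rate $n^{-2/5}$ is attained for every $k$ from two visits per subject.

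**Key words and phrases:** Dynamic copula, longitudinal study, Markov product, minimax rate, rank-tracking probability, two-step smoothing.

## 1. Introduction

Longitudinal studies often ask whether subjects with a high level of a risk factor keep that level as they age. Conditional means and serial correlations do not answer this question directly. Wu and Tian (2013) therefore studied the rank-tracking probability (RTP) and estimated it by unstructured kernel smoothing.

Zhang, Wu and Wu (2024) replaced the raw estimates in that method by parametric copula fits. For $N$ observations and bandwidth $h$, their Theorems 3 and 4 give a bias of order $h^2$ and a variance of order $(Nh^2)^{-1}$. A further bias $b$ appears when the selected copula family is wrong. With $n$ subjects and boundedly many visits, the root mean squared error is thus of order $n^{-1/3}+|b|$. They left more flexible copulas, and RTPs at three or more times, for future work.

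However, both methods learn about dependence only from subjects seen close to every target time. For $k$ times, these form a fraction of order $h^k$ of the sample. Covariance estimation has the same difficulty. There the two-dimensional rate is minimax under general bivariate smoothness (Yan and Yao (2026)), while the stronger tensor-product smoothness gives an essentially one-dimensional rate (Cai and Yuan (2010)).

Markov assumptions offer a way to use the remaining subjects. Delaigle and Hall (2016) extend curve fragments using discretized Markov chains. Zhou and Müller (2024) propagate estimated Gaussian transitions, with rate $n^{-1/3}$ under local linear smoothing. Naepels and Panaretos (2026) give upper bounds for the covariance of a Gaussian Markov process. Waghmare and Panaretos (2022) write every completion of a partly known covariance as a Markov-type completion plus a perturbation. These papers do not give minimax rates for joint probabilities.

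We develop a two-step method for unknown margins and copulas. First, we multiply empirical copulas across windows of intermediate times, so that each factor uses a fraction of order at least $h$ of the sample. Second, we smooth the residuals, which removes the error of the Markov approximation. Under the design and regularity assumptions C1–C4 below, we find the minimax rate as a function of the size $\delta$ of that error. For two times, two derivatives, and a positive density of visit pairs near the target, the rate is

$$n^{-2/5}+(\delta/n)^{1/3}.$$

It contains no term like $b$ and is never slower than $n^{-1/3}$. It is strictly faster whenever $\delta\to0$, and it equals $n^{-2/5}$ as soon as $\delta=O(n^{-1/5})$.

Several ingredients are borrowed. The Markov product of copulas is due to Darsow, Nguyen and Olsen (1992), and a similar product underlies the surrogate index of Athey et al. (2019). Undersmoothed multilinear estimators go back to Bickel and Ritov (1988) and Robins et al. (2008). Correcting a structured pilot by smoothing is in the spirit of Glad (1998).

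Section 2 describes the data and the RTPs. Section 3 presents the estimators and their risks, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Data Structure and RTPs

### 2.1. Longitudinal observations

Let $\{Y(t):t\in\mathcal T\}$ be a real process on a compact interval, with continuous marginal distributions $F_t$. Put $U(t)=F_t(Y(t))$, and let $C_{s,t}$ be the distribution function of $(U(s),U(t))$. Only the finite-dimensional laws of $Y$ are used, and they are taken to be measurable in time.

Subject $i=1,\dots,n$ carries an independent copy $Y_i$ of $Y$. The subject has $n_i\le m$ visits at distinct times $T_{ij}$, with outcomes $Y_{ij}=Y_i(T_{ij})$, where $m$ is fixed. Visit schedules are independent and identically distributed (i.i.d.), and independent of the processes.

We list each subject's visits in random order. Let $f_q$ be the symmetric subprobability density of $(T_{i1},\dots,T_{iq})$ on the event $\{n_i\ge q\}$. It is zero if $q>m$.

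### 2.2. The RTPs

Fix $k\ge2$ target times $\mathbf t=(t_1,\dots,t_k)$ in increasing order, and define

$$P(\mathbf s;\mathbf y)=\Pr\{Y(s_1)>y_1,\dots,Y(s_k)>y_k\}.$$

The threshold-based RTP is

$$RTP=\frac{P(\mathbf t;\mathbf y)}{1-F_{t_1}(y_1)}.\tag{2.1}$$

The quantile-based RTP is (2.1) with $y_l$ equal to the unknown $\alpha_l$-quantile of $F_{t_l}$. For $k=2$, these are the two quantities estimated by Zhang, Wu and Wu (2024).

All results below hold for both versions. In both, we require $F_{t_l}(y_l)\in[2\eta,1-2\eta]$ for a fixed $\eta\in(0,1/4)$.

## 3. Chained Copula Smoothing Estimation

### 3.1. Chained copulas for the joint probabilities

Choose disjoint compact intervals $I_0<\dots<I_r$ of positive length, called windows. Among them are the target windows $J_l=[t_l-2H_0,t_l+2H_0]$, with $I_0=J_1$ and $I_r=J_k$. The others are called bridges. At least one bridge must lie between any two target windows. Write

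$$J=\prod_lJ_l,\qquad J^\circ=\prod_l[t_l-H_0,t_l+H_0].$$

For $\boldsymbol\tau\in\prod_jI_j$, let $Z_0,\dots,Z_r$ be the Markov chain in which $(Z_{j-1},Z_j)$ has the law of $(Y(\tau_{j-1}),Y(\tau_j))$. Put

$$\Phi(\boldsymbol\tau;\mathbf y)=\Pr\{Z_j>y_l\text{ whenever }I_j=J_l\}.$$

Let $\Psi(\mathbf s;\mathbf y)$ be the uniform average of $\Phi$ over the bridge coordinates, with the target coordinates fixed at $\mathbf s\in J$. Every process then has the decomposition

$$P=\Psi+\Delta,\tag{3.1}$$

which defines the memory term $\Delta$. If $Y$ is Markov, then $\Delta=0$. For $k=2$ and one bridge, $\Delta$ is the expected conditional covariance of the two exceedance indicators given $Y(u)$, averaged over $u$ in the bridge.

### 3.2. Raw estimators

Given a smoothness index $\beta\ge1$, set

$$h=n^{-1/(2\beta+1)},\qquad M=\lceil h^{-\beta}\rceil.$$

Cut each window into $M$ equal bins, denoted by $g$. Split the subjects into five groups $G_1,\dots,G_5$ of nearly equal size. The outcomes in bin $g$ are the values $Y_{i1}$ with $T_{i1}\in g$.

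1. If $G_2$ has $N$ outcomes in bin $g$, cut the real line at their order statistics of ranks $\lfloor qN/M\rfloor$, for $q=1,\dots,M-1$. This gives $M$ intervals $B$, the cells of $g$.
2. If $G_3$ has $N_g$ outcomes in bin $g$, of which $N_{g,B}$ lie in $B$, set $\hat\rho_g(B)=(N_g+1)/(N_{g,B}+1)$.
3. For $g\subset I_{j-1}$ and $g'\subset I_j$, consider the $N_{gg'}$ subjects of $G_4$ with $(T_{i1},T_{i2})\in g\times g'$. Let $\hat\pi_{gg'}(B,B')$ be the fraction of them with $(Y_{i1},Y_{i2})\in B\times B'$.

Put $e_g(B)=1\{B\subset(y_l,\infty)\}$ if $g\subset J_l$, and $e_g(B)=1$ on bridges. For bins $\mathbf g=(g_0,\dots,g_r)$ with $g_j\subset I_j$, the raw estimator of $\Phi$ is

$$\widetilde\Phi(\mathbf g)=\sum_{B_0,\dots,B_r}\ \prod_{j=0}^re_{g_j}(B_j)\prod_{j=1}^r\hat\pi_{g_{j-1}g_j}(B_{j-1},B_j)\prod_{j=1}^{r-1}\hat\rho_{g_j}(B_j).\tag{3.2}$$

It is set to zero if a required sample is too small for these steps.

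### 3.3. Smoothing estimators

Let $K$ be a bounded kernel on $[-1,1]$ with $\int K=1$ and $\int u^qK(u)\,du=0$ for integers $1\le q<\beta$. For $\mathbf s\in J^\circ$, put $w_j(\tau)=h^{-1}K((\tau-s_l)/h)$ if $I_j=J_l$, and $w_j=1/|I_j|$ on a bridge. Let $\omega(g)=\int_gw_j$ for $g\subset I_j$. The chained estimator is

$$\widehat\Psi(\mathbf s;\mathbf y)=\sum_{\mathbf g}\prod_{j=0}^r\omega(g_j)\,\widetilde\Phi(\mathbf g),\quad\text{truncated to }[0,1].\tag{3.3}$$

It can be computed by successive matrix–vector products.

We estimate $\Delta$ from $G_5$. Write $\mathbf T_i=(T_{i1},\dots,T_{ik})$ and $X_i=\prod_l1\{Y_{il}>y_l\}$. Given $\gamma\ge\beta$, let $z(\cdot)$ be the vector of monomials in $k$ variables of degree less than $\gamma$. For $0<H\le H_0$, put $z_i=z((\mathbf T_i-\mathbf t)/H)$ if $n_i\ge k$ and $\|\mathbf T_i-\mathbf t\|_\infty\le H$, and $z_i=0$ otherwise. The local polynomial weights are

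$$W_i=z(0)^\top\Big(\sum_{i'\in G_5}z_{i'}z_{i'}^\top\Big)^{-1}z_i,$$

or zero if the matrix is singular. The corrected estimator is

$$\widehat P_H(\mathbf y)=\widehat\Psi(\mathbf t;\mathbf y)+\sum_{i\in G_5}W_i\{X_i-\widehat\Psi(\mathbf T_i;\mathbf y)\}.\tag{3.4}$$

Finally, let $\widetilde F_g$ be the empirical distribution function of the $G_1$ outcomes in bin $g$, or any fixed distribution function if there are none. With the weights for $\mathbf s=\mathbf t$, put

$$\widehat F_l=\sum_{g\subset J_l}\omega(g)\widetilde F_g,\qquad \hat y_l=\inf\{y:\widehat F_l(y)\ge\alpha_l\}.$$

The threshold-based and quantile-based estimators $\widehat{RTP}_H$ are, respectively,

$$\frac{\widehat P_H(\mathbf y)}{\max\{1-\widehat F_1(y_1),\eta\}}\qquad\text{and}\qquad\frac{\widehat P_H(\hat{\mathbf y})}{1-\alpha_1},$$

truncated to $[0,1]$. We write $\widehat{RTP}^{\rm ch}$ for the same estimators with $\widehat\Psi(\mathbf t;\cdot)$ in place of $\widehat P_H$.

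### 3.4. Asymptotic properties

#### 3.4.1. Assumptions

A function belongs to $\mathcal H(\beta,L)$ if its partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Call $\mathbf y$ admissible if $F_{t_l}(y_l)\in[\eta,1-\eta]$ for all $l$. Fix $\gamma\ge\beta\ge1$ and $L\ge2$, and let $0\le\delta\le L$.

**C1.** The densities $f_1$ and $f_k$ are bounded, and $f_2$ is bounded away from zero on each $I_{j-1}\times I_j$.

**C2.** For $s,t$ in the same window, the total variation distance between $F_s$ and $F_t$ is at most $L|s-t|$. For every $y$, the map $t\mapsto F_t(y)$ is in $\mathcal H(\beta,L)$ on each $J_l$.

**C3.** For $(s,t)$ and $(s',t')$ in $I_{j-1}\times I_j$,

$$\|C_{s,t}-C_{s',t'}\|_\infty\le L(|s-s'|+|t-t'|).$$

Moreover, for every $v$, the functions $x\mapsto\Pr\{U(t)\le v\mid U(s)=x\}$ and $x\mapsto\Pr\{U(s)\le v\mid U(t)=x\}$ have versions with total variation at most $L$.

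**C4.** For every admissible $\mathbf y$, $\Psi(\cdot;\mathbf y)\in\mathcal H(\beta,L)$ and $\Delta(\cdot;\mathbf y)\in\mathcal H(\gamma,\delta)$ on $J$.

Let $\mathcal P(\delta)$ be the class of processes satisfying C2–C4 and the restriction in Section 2.2. The design is *complete* if $f_k$ is bounded away from zero on $J$, and *incomplete* if $f_k=0$ on $J$. It is incomplete, for example, if $m<k$, or if follow-up is too short to reach from $J_1$ to $J_k$.

Constants in $\lesssim$ and $\asymp$ may depend on the fixed quantities above, but not on $n$, $\delta$, $H$, or the process. All statements are for sufficiently large $n$.

**Remark 1.** C3 does not require a copula density. Its variation bound holds whenever the conditional distributions are monotone in the conditioning value, as in the Gaussian, Frank, Clayton, and Gumbel families. For a Markov process, C4 is just the smoothness of $P$, with $\delta=0$.

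The class is not restricted to nearly Markov processes, because $\delta=L$ is allowed. For $k=2$ and one bridge, $\Psi(\mathbf s;\mathbf y)$ is the average over $u\in I_1$ of

$$\int_0^1\Pr\{Y(s_1)>y_1\mid U(u)=x\}\,\Pr\{Y(s_2)>y_2\mid U(u)=x\}\,dx.$$

Thus C4 holds with $\beta=\gamma=2$ and large $\delta=L$ if $P$ and these two factors have uniformly bounded derivatives in $\mathbf s$ up to order two. An example is a dynamic Frank model with a twice continuously differentiable parameter and margins satisfying C2, since that family is smooth on the closed unit square.

#### 3.4.2. Risk of the smoothing estimators

We first show that the Markov part is estimated at the one-dimensional rate, whether or not $Y$ is Markov.

**Theorem 1.** *Under C1–C4, uniformly in $\mathbf s\in J^\circ$ and admissible $\mathbf y$,*

$$E\{\widehat\Psi(\mathbf s;\mathbf y)-\Psi(\mathbf s;\mathbf y)\}^2\lesssim n^{-2\beta/(2\beta+1)}.$$

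The next theorem bounds the root mean squared error (RMSE) of the RTP estimators.

**Theorem 2.** *Under C1–C4,*

$$\mathrm{RMSE}(\widehat{RTP}^{\rm ch})\lesssim n^{-\beta/(2\beta+1)}+\delta.$$

*If the design is also complete, then for all $0<H\le H_0$,*

$$\mathrm{RMSE}(\widehat{RTP}_H)\lesssim n^{-\beta/(2\beta+1)}+\delta H^\gamma+(nH^k)^{-1/2}.\tag{3.5}$$

#### 3.4.3. Minimax risk

Let $\mathcal R_n(\delta)$ be the infimum, over all estimators of the RTP, of the largest RMSE over $\mathcal P(\delta)$. Put $H_\delta=\min\{H_0,(n\delta^2)^{-1/(2\gamma+k)}\}$.

**Theorem 3.** *Assume C1. The following hold uniformly in $0\le\delta\le L$.*

*(a) For a complete design, $\widehat{RTP}_{H_\delta}$ attains*

$$\mathcal R_n(\delta)\asymp n^{-\beta/(2\beta+1)}+(\delta^kn^{-\gamma})^{1/(2\gamma+k)}.\tag{3.6}$$

*(b) For an incomplete design, $\widehat{RTP}^{\rm ch}$ attains*

$$\mathcal R_n(\delta)\asymp n^{-\beta/(2\beta+1)}+\delta.$$

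*(c) If each subject's visits are at least a fixed distance $d>0$ apart, the minimax RMSE over the Markov processes in $\mathcal P(0)$ has order $n^{-\beta/(2\beta+1)}$.*

*All the lower bounds remain valid when the margins and the design are known.*

**Remark 2.** For a complete design, the one-dimensional rate is attainable exactly when

$$\delta=O\big(n^{-(k\beta-\gamma)/\{k(2\beta+1)\}}\big).$$

For $k=\beta=\gamma=2$, a departure from the Markov property of size $n^{-1/5}$ therefore leaves the rate $n^{-2/5}$ intact. By contrast, the misspecification bias $b$ of a parametric copula enters the error in full. If $\gamma\ge k\beta$, no smallness of $\delta$ is needed.

**Remark 3.** For $k=2$, the processes that give the second term of the lower bound (3.6) have uniform margins and Farlie–Gumbel–Morgenstern copulas at all pairs of times. When $\beta=\gamma=2$ and $\delta$ is a positive constant, the rate $n^{-1/3}$ therefore cannot be improved even if the copula family is known.

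The bandwidth $H$ can be chosen without knowing $\delta$, by the rule of Goldenshluger and Nemirovski (1997). Consider the grid of values $H=2^{-j}H_0$, $j\ge0$, with $nH^k\ge1$, and put

$$\lambda(H)=\{n^{-\beta/(2\beta+1)}+(nH^k)^{-1/2}\}\log n.$$

Let $\widehat H$ be the largest grid value such that the intervals $\widehat{RTP}_H\pm\lambda(H)$, over grid values $H\le\widehat H$, have a common point.

**Theorem 4.** *Assume C1–C4 and a complete design. With probability $1-O(1/\log n)$,*

$$|\widehat{RTP}_{\widehat H}-RTP|\lesssim\mathcal R_n(\delta)\log n.$$

*If $\delta=0$, the error is $O_P(n^{-\beta/(2\beta+1)})$, without the logarithm.*

## 4. Discussion

Under C1–C4 and a complete design, chaining followed by residual smoothing removes the copula misspecification bias and covers any fixed number of times. Theorem 3 shows exactly how much can be gained over direct smoothing. For Markov outcomes, it also shows that no subject needs to be followed across the whole range of target times.

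The results have limitations. The total variation conditions in C2 and C3, and the smoothness of $\Psi$, are not assumed by Zhang, Wu and Wu (2024). We obtain orders of risk rather than leading constants, treat $\beta$ and $\gamma$ as known, and report no numerical study. Splitting the sample and using few visits per subject simplifies the proofs but is wasteful in practice. Measurement error or a random intercept will generally make $\delta$ a positive constant, in which case the rate improves only if $\gamma>\beta$. Continuous covariates and growing numbers of visits remain to be studied.

## Supplementary Material: Proofs

### S1. Preliminaries

Throughout, $c$ denotes a small positive constant. The definitions give $M^2\asymp nh$, $n/M^2\asymp1/h$, and

$$\sum_{g\subset I_j}|\omega(g)|\lesssim1,\qquad|\omega(g)|\lesssim\frac1{hM},\qquad\omega(g)=\frac1M\ \text{ on bridges}.\tag{S.1}$$

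Let $\bar F_g$ be the law of $Y_{i1}$ given $T_{i1}\in g$, and put $p_g(B)=\bar F_g(B)$.

By C1 and the symmetry of $f_2$, the density $f_1$ is bounded below on each window. A subject thus falls in a given bin with probability $\gtrsim1/M$, and in a given pair of bins from adjacent windows with probability $\gtrsim1/M^2$.

For a cell built from $N$ outcomes, $p_g(B)$ is a sum of $N/M+O(1)$ uniform spacings. A sum of $q$ spacings is at most $x$ with probability $\Pr\{\mathrm{Bin}(N,x)\ge q\}$. Chernoff's bound therefore shows that, outside an event of probability $O(M^2e^{-c/h})=O(1/n)$, all bins contain $\gtrsim n/M$ outcomes from each of $G_1,G_2,G_3$, and

$$N_{gg'}\gtrsim n/M^2,\qquad\frac1{2M}\le p_g(B)\le\frac2M.\tag{S.2}$$

The exceptional event adds $O(1/n)$ to the mean squared error of a bounded estimator, so we discard it. By C2, for $t\in g$,

$$\sum_B|F_t(B)-p_g(B)|\lesssim1/M,\qquad\max_BF_t(B)\lesssim1/M.\tag{S.3}$$

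In Lemmas 1 and 2, we condition on $G_2$ and on the bin memberships in $G_3$ and $G_4$. The samples behind the different $\hat\rho_g$ and $\hat\pi_{gg'}$ are then mutually independent, and each is i.i.d.

For $Z\sim\mathrm{Bin}(N,p)$, shifting the summation index gives

$$E\frac{N+1}{Z+1}=\frac{1-(1-p)^{N+1}}p,\qquad E\prod_{i=1}^q\frac1{Z+i}\le\frac1{(N+1)^qp^q}.\tag{S.4}$$

### S2. Proof of Theorem 1

**Lemma 1.** *If $\tau_j\in g_j$ for all $j$, then $|E\widetilde\Phi(\mathbf g)-\Phi(\boldsymbol\tau;\mathbf y)|\lesssim1/M$.*

*Proof.* By independence, $E\widetilde\Phi$ is (3.2) with each factor replaced by its mean. By (S.2) and (S.4),

$$E\hat\rho_g(B)=\{1+O(e^{-c/h})\}/p_g(B).$$

All terms are nonnegative, so it suffices to prove the bound with $1/p_g(B)$ in place of this mean.

Each $E\hat\pi_{g_{j-1}g_j}$ is a mixture of the laws of $(Y(u_j),Y(v_j))$, with $u_j\in g_{j-1}$ and $v_j\in g_j$. By multilinearity, we may fix these times. Call the resulting sum $\Sigma$.

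For a function $b$ on $(0,1)$, define its essential variation and norm by

$$V(b)=\sup\Big\{\int b\phi':\phi\in C_c^1(0,1),\ |\phi|\le1\Big\},\qquad\|b\|_V=\|b\|_\infty+V(b).$$

The operator $Q_{s,t}b(x)=E\{b(U(t))\mid U(s)=x\}$ and its adjoint are contractions on $L^1$ and $L^\infty$. Write $b=b(0+)+\int1_{[v,1)}\,db(v)$. Fubini's theorem and C3 show that, for times in adjacent windows, $Q_{s,t}$ and its adjoint multiply $V$ by at most $L$. The same representation gives

$$\Big|\int a\,(Q_{s,t}-Q_{s',t'})b\Big|\le V(a)V(b)\,\|C_{s,t}-C_{s',t'}\|_\infty.\tag{S.5}$$

For a cell $B$, let $B^t$ be the interval whose endpoints are the images of those of $B$ under $F_t$. Then $\{Y(t)\in B\}=\{U(t)\in B^t\}$ almost surely. Put $Q_j=Q_{u_j,v_j}$, and define

$$\epsilon_0=\sum_Be_{g_0}(B)1_{B^{u_1}},\qquad\epsilon_j=\sum_Be_{g_j}(B)1_{B^{v_j}}\quad(1\le j\le r),$$

$$R_jb=\epsilon_j\sum_B\frac{1_{B^{v_j}}}{p_{g_j}(B)}\int_{B^{u_{j+1}}}b\qquad(1\le j<r).$$

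Let $\chi_j$ be the indicator of $(F_{\tau_j}(y_l),1)$ if $I_j=J_l$, and $\chi_j=1$ on bridges. With $Q_j^\circ=Q_{\tau_{j-1},\tau_j}$, we have

$$\Sigma=\int\epsilon_0Q_1R_1Q_2\cdots R_{r-1}Q_r\epsilon_r,\qquad\Phi=\int\chi_0Q_1^\circ\chi_1\cdots Q_r^\circ\chi_r.$$

By (S.2) and (S.3), $\|\epsilon_j-\chi_j\|_1\lesssim1/M$ and $\|R_jb\|_1\lesssim\|b\|_1$. We claim that

$$\|R_jb-\chi_jb\|_1\lesssim\|b\|_V/M.\tag{S.6}$$

Let $\bar b_B$ be the mean of $b$ over $B^{u_{j+1}}$, or a one-sided limit of $b$ if that interval is degenerate. The $L^1$ distance from $R_jb$ to $\epsilon_j\sum_B\bar b_B1_{B^{v_j}}$ is at most

$$\|b\|_\infty\sum_B\frac{F_{v_j}(B)}{p_{g_j}(B)}\,|F_{u_{j+1}}(B)-p_{g_j}(B)|\lesssim\frac{\|b\|_\infty}M.$$

By C2 and (S.3), every $x\in B^{v_j}$ is within some $\varepsilon\lesssim1/M$ of every point in the closure of $B^{u_{j+1}}$. Hence $|\bar b_B-b(x)|\le|db|([x-\varepsilon,x+\varepsilon])$ for almost all such $x$. The right side has integral at most $2\varepsilon V(b)$. Replacing $\epsilon_j$ by $\chi_j$ now proves (S.6).

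In $\Sigma$, replace $\epsilon_r,R_{r-1},\dots,R_1,\epsilon_0$, in that order, by the corresponding $\chi_j$. When $R_j$ is replaced, it acts on $Q_{j+1}\chi_{j+1}\cdots Q_r\chi_r$, which has bounded $\|\cdot\|_V$ norm. The operators to its left are bounded on $L^1$. Each replacement therefore costs $O(1/M)$.

Then replace each $Q_j$ by $Q_j^\circ$. The functions on both sides of $Q_j$ have bounded variation, so (S.5) and C3 bound each change by $O(1/M)$. ∎

**Lemma 2.** *The sum in (3.3), before truncation, has variance $O(1/(nh))$.*

*Proof.* For functions of the pairs $(g,B)$ belonging to one window, put

$$\langle a,b\rangle=\frac1M\sum_{g,B}\omega(g)\,a(g,B)\,b(g,B),\qquad\|b\|^2=\frac1M\sum_{g,B}|\omega(g)|\,b(g,B)^2.$$

Define the random operators

$$(\widehat\Pi_jb)(g,B)=M\sum_{g'\subset I_j}\sum_{B'}\omega(g')\hat\pi_{gg'}(B,B')b(g',B'),\qquad g\subset I_{j-1},$$

$$(\widehat D_jb)(g,B)=M^{-1}e_g(B)\hat\rho_g(B)b(g,B),\qquad g\subset I_j.$$

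The sum in (3.3) equals $\langle e,\widehat\Pi_1\widehat D_1\widehat\Pi_2\cdots\widehat D_{r-1}\widehat\Pi_re\rangle$, and these $2r-1$ operators are independent. We show that each such operator $\widehat A$, with mean $A$, has three properties for nonrandom $a$ and $b$:

(i) $\langle a,Ab\rangle=\langle A^*a,b\rangle$ for an operator $A^*$ with $\|A^*a\|_\infty\lesssim\|a\|_\infty$;

(ii) $E\|\widehat Ab\|^2\lesssim\|b\|^2$;

(iii) $\mathrm{Var}\langle a,\widehat Ab\rangle\lesssim\|a\|_\infty^2\|b\|^2/(nh)$.

*The operators $\widehat\Pi_j$.* By (S.3), the row and column sums of $\pi_{gg'}=E\hat\pi_{gg'}$ are $O(1/M)$. This gives (i), with

$$(A^*a)(g',B')=M\sum_{g,B}\omega(g)\pi_{gg'}(B,B')a(g,B).$$

With the Cauchy–Schwarz inequality, it also gives $\|Ab\|\lesssim\|b\|$. By (S.1) and (S.2),

$$E\|(\widehat A-A)b\|^2\le M\sum_{g,g'}\frac{|\omega(g)|\,\omega(g')^2}{N_{gg'}}\sum_{B,B'}\pi_{gg'}(B,B')b(g',B')^2\lesssim\frac{M^2}{nh}\|b\|^2.$$

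This proves (ii). At least one of two adjacent windows is a bridge, so $|\omega(g)\omega(g')|\lesssim1/(hM^2)$. Therefore

$$\mathrm{Var}\langle a,\widehat Ab\rangle\le\|a\|_\infty^2\sum_{g,g'}\frac{\omega(g)^2\omega(g')^2}{N_{gg'}}\sum_{B,B'}\pi_{gg'}(B,B')b(g',B')^2\lesssim\frac{\|a\|_\infty^2\|b\|^2}{nh}.$$

*The operators $\widehat D_j$.* By (S.4), $E\hat\rho_g(B)^2\le2/p_g(B)^2\lesssim M^2$. This gives (i) and (ii).

For (iii), put $\phi=aeb$ and $\Gamma_g=M^{-2}\sum_B\phi(g,B)\hat\rho_g(B)$, so that $\langle a,\widehat Ab\rangle=\sum_g\omega(g)\Gamma_g$. We use the Efron–Stein inequality (Boucheron, Lugosi and Massart (2013, Thm. 3.1)). It states that a function $\Gamma$ of independent observations satisfies $\mathrm{Var}\,\Gamma\le\sum_iE(\Gamma-\Gamma^{(i)})^2$ whenever $\Gamma^{(i)}$ does not depend on observation $i$.

Form $\Gamma_g^{(i)}$ by deleting observation $i$ from the cell counts, keeping the numerator $N_g+1$. Given that this observation lies in $B$,

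$$|\Gamma_g-\Gamma_g^{(i)}|=\frac{|\phi(g,B)|(N_g+1)}{M^2(Z+1)(Z+2)},\qquad Z\sim\mathrm{Bin}(N_g-1,p_g(B)).$$

Since $(Z+3)(Z+4)\le6(Z+1)(Z+2)$, (S.4) yields

$$\mathrm{Var}\,\Gamma_g\le N_g\sum_Bp_g(B)\,\frac{6\phi(g,B)^2(N_g+1)^2}{M^4\{N_gp_g(B)\}^4}\lesssim\frac1{N_gM}\sum_B\phi(g,B)^2.$$

The $\Gamma_g$ are independent, and $|\omega(g)|/N_g\lesssim1/(nh)$. This proves (iii).

*The product.* Relabel the operators as $\widehat A_1,\dots,\widehat A_{2r-1}$. The centered sum equals

$$\sum_i\big\langle A_{i-1}^*\cdots A_1^*e,\ (\widehat A_i-A_i)\,\widehat A_{i+1}\cdots\widehat A_{2r-1}e\big\rangle.$$

The left argument is nonrandom, and it is bounded by (i). The function $\widehat A_{i+1}\cdots\widehat A_{2r-1}e$ is independent of $\widehat A_i$, and its expected squared norm is bounded by (ii). By (iii), each term has second moment $O(1/(nh))$. ∎

*Proof of Theorem 1.* Since $\omega(g)=\int_gw_j$ and $\int|w_j|\lesssim1$, Lemma 1 shows that the conditional mean of the sum in (3.3) is

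$$\int\prod_jw_j(\tau_j)\,\Phi(\boldsymbol\tau;\mathbf y)\,d\boldsymbol\tau+O(1/M).$$

Integrating out the bridges leaves a kernel average of $\Psi$. By C4 and Taylor's theorem, it equals $\Psi(\mathbf s;\mathbf y)+O(h^\beta)$. With Lemma 2, the mean squared error is $O(h^{2\beta}+M^{-2}+(nh)^{-1})=O(h^{2\beta})$. Truncation can only reduce it. ∎

### S3. Proof of Theorem 2

*Fixed admissible thresholds.* Suppress $\mathbf y$. Theorem 1 and $|\Delta|\le\delta$ show that $\widehat\Psi(\mathbf t)$ estimates $P(\mathbf t)$ with RMSE $O(h^\beta+\delta)$.

For a complete design, the matrix $(nH^k)^{-1}\sum_iz_iz_i^\top$ has a mean whose eigenvalues are bounded above and away from zero. Its entries have variance $O(1/(nH^k))$. By Chebyshev's inequality, the matrix itself has such eigenvalues outside an event of probability $O(1/(nH^k))$. That event adds $O(1/(nH^k))$ to the mean squared error of the truncated RTP estimator.

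Off that event, $|W_i|\lesssim1/(nH^k)$. At most $O(nH^k)$ weights are nonzero, because the diagonal entry for the constant monomial counts the nonzero $z_i$. Thus $\sum_i|W_i|\lesssim1$ and $\sum_iW_i^2\lesssim1/(nH^k)$. The weights also reproduce polynomials of degree less than $\gamma$ at $\mathbf t$. By (3.1) and (3.4),

$$\begin{aligned}\widehat P_H-P(\mathbf t)={}&\Big\{(\widehat\Psi-\Psi)(\mathbf t)-\sum_iW_i(\widehat\Psi-\Psi)(\mathbf T_i)\Big\}\\&+\sum_iW_i\{X_i-P(\mathbf T_i)\}+\Big\{\sum_iW_i\Delta(\mathbf T_i)-\Delta(\mathbf t)\Big\}.\end{aligned}$$

Condition on the visit times in $G_5$, which are independent of $\widehat\Psi$. The first term has $L^2$ norm $O(h^\beta)$, by Theorem 1 and Minkowski's inequality. The second is a sum of independent centered variables, with variance $O(1/(nH^k))$. The third is $O(\delta H^\gamma)$ by Taylor's theorem.

*Margins.* Condition on the bin memberships in $G_1$. By C2, uniformly in $y$,

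$$E\widehat F_l(y)=\sum_g\omega(g)\bar F_g(y)=F_{t_l}(y)+O(M^{-1}+h^\beta).$$

The centered process is $\sum_ia_i[1\{Y_{i1}\le y\}-E1\{Y_{i1}\le y\}]$, with independent terms and $\sum_ia_i^2\lesssim1/(nh)$. Symmetrize it, sort the outcomes, and apply Doob's inequality to the resulting partial sums of random signs. This bounds its expected squared supremum by $16\sum_ia_i^2$. Hence

$$\zeta=\max_l\|\widehat F_l-F_{t_l}\|_\infty\quad\text{satisfies}\quad E\zeta^2\lesssim h^{2\beta}.$$

This controls the denominator of the threshold-based estimator and proves the theorem in that case.

*Quantiles.* We have $\widehat F_l(\hat y_l)\ge\alpha_l$, and $\widehat F_l(y)<\alpha_l$ for $y<\hat y_l$. Continuity of $F_{t_l}$ then gives $|F_{t_l}(\hat y_l)-\alpha_l|\le\zeta$. Consequently,

$$|P(\mathbf t;\hat{\mathbf y})-P(\mathbf t;\mathbf y)|\le k\zeta.$$

The vector $\hat{\mathbf y}$ is admissible unless $\zeta>\eta$, which has probability $O(h^{2\beta})$. It depends only on $G_1$, so the bounds for fixed thresholds apply conditionally on $G_1$. ∎

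### S4. Proof of Theorem 3

The upper bounds follow from Theorem 2. For (a), note that $\delta H_\delta^\gamma\le(nH_\delta^k)^{-1/2}$. The latter equals the second term of (3.6) if $H_\delta<H_0$, and is $O(n^{-1/2})$ otherwise.

For the lower bounds, we use the two-point method (Tsybakov (2009, Thm. 2.2)). If two laws of the data have bounded Kullback–Leibler (KL) divergence, the minimax RMSE is at least a constant times the difference between their targets.

All processes below have uniform margins, so C2 holds and we may take $y_l=\alpha_l$. Other thresholds are handled by adding a constant to the process on each $J_l$. Let $\psi(x)=2x-1$, so that $\int_y^1\psi=y(1-y)$. Let $\varphi$ be a smooth function supported in $[-1,1]$, with $0\le\varphi\le1$ and $\varphi(0)=1$. Put $y^*=\max_{l\ge2}y_l$.

*The term $n^{-\beta/(2\beta+1)}$.* Let $Z$ be uniform, and set $Y(t)=Z$ outside $J_1$. Given $Z$, let the variables $Y(t)$, $t\in J_1$, be independent with densities

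$$1+\varepsilon\,\varphi((t-t_1)/h)\,\psi(Z)\psi(y).$$

Compare $\varepsilon=0$ with $\varepsilon=ch^\beta$. The vector $(Y(\tau_0),Z,\dots,Z)$ is a Markov chain, so $\Delta=0$. Moreover,

$$P(\mathbf s;\mathbf y)=(1-y_1)(1-y^*)+\varepsilon\,\varphi((s_1-t_1)/h)\,y_1(1-y_1)\,y^*(1-y^*).$$

The first link is a Farlie–Gumbel–Morgenstern copula whose parameter is Lipschitz in time, because $\beta\ge1$. The other links are comonotone. Both processes therefore lie in $\mathcal P(0)\subset\mathcal P(\delta)$ for small $c$, and their RTPs differ by order $h^\beta$.

Given $Z$, a visit within $h$ of $t_1$ contributes at most $\varepsilon^2$ to the KL divergence, and other visits contribute nothing. The expected number of such visits is $O(nh)$ by C1. The divergence is thus $O(nh\varepsilon^2)=O(1)$.

*The terms involving $\delta$.* Let $(\xi_1,\dots,\xi_k)\in\{-1,1\}^k$ have probabilities $2^{-k}(1+\varepsilon\prod_l\xi_l)$. Every proper subvector then consists of independent fair signs. Given $\xi$, let all the $Y(t)$ be independent. They are uniform outside the target windows, and on $J_l$ they have densities

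$$1+\xi_l\,\varphi((t-t_l)/H)\,\psi(y).$$

Each link has an end in a bridge, so each link is the independence copula. Therefore

$$\Psi=\prod_l(1-y_l),\qquad\Delta=\varepsilon\prod_l\varphi((s_l-t_l)/H)\,y_l(1-y_l).$$

Compare $\varepsilon=0$ with $\varepsilon=c\delta H^\gamma$, where $H\le H_0$. Both processes lie in $\mathcal P(\delta)$ for small $c$, and their RTPs differ by order $\delta H^\gamma$.

A subject's outcomes have a law free of $\varepsilon$ unless the subject has a visit within $H$ of every $t_l$. In that case, their KL divergence is at most that of $\xi$, which is at most $\varepsilon^2$. This case has probability at most $m^k\int_{\|\mathbf s-\mathbf t\|_\infty\le H}f_k$.

For an incomplete design, the probability is zero, and $H=H_0$ gives a lower bound of order $\delta$. For a complete design, take $H=H_\delta$, so that the total divergence is $O(nH^k\varepsilon^2)=O(1)$. If $H_\delta<H_0$, this gives the second term of (3.6). Otherwise that term is $O(n^{-1/2})$ and is dominated by the first. This proves (a) and (b).

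*Part (c).* Put

$$\Lambda(t)=\kappa\{t+\varepsilon\varphi((t-t_1)/h)\},\qquad\varepsilon\in\{0,ch^\beta\},$$

with small constants $\kappa$ and $c$. Then $\kappa/2\le\Lambda'\le2\kappa$. Let $Y$ start from a uniform value and be redrawn uniformly at the points of a Poisson process with intensity $\Lambda'$. This process is Markov, and for $s<t$,

$$C_{s,t}(x,v)=\varrho\min(x,v)+(1-\varrho)xv,\qquad\varrho=e^{\Lambda(s)-\Lambda(t)}.$$

The function $P(\mathbf s;\mathbf y)$ is a polynomial with bounded coefficients in the quantities $\varrho_l=e^{\Lambda(s_l)-\Lambda(s_{l+1})}$. Hence C3 and C4 hold with $\delta=0$ for small $\kappa$.

At $\mathbf s=\mathbf t$, only $\varrho_1$ depends on $\varepsilon$, and it changes by order $h^\beta$. The probability $P$ is affine in $\varrho_1$, with slope $\mathrm{Cov}(1\{Z>y_1\},b(Z))$. Here $Z$ is uniform and

$$b(x)=\Pr\{Y(t_l)>y_l\text{ for all }l\ge2\mid Y(t_2)=x\}.$$

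Conditioning on the redraw times shows that $b$ is $1\{x>y^*\}\prod_{l\ge2}\varrho_l$ plus a nondecreasing function. The slope is therefore at least $\eta^2\prod_{l\ge2}\varrho_l$, and the RTPs differ by order $h^\beta$.

Given the visit times, the law of the data depends on $\varepsilon$ only through the independent indicators of a redraw between consecutive visits. Because visits are at least $d$ apart, these indicators have probabilities bounded away from zero and one. Such a probability changes by $O(\varepsilon)$, and only when one of the two visits is within $h$ of $t_1$. The divergence is again $O(nh\varepsilon^2)=O(1)$. ∎

### S5. Proof of Theorem 4

Let $H_*$ be the largest grid value not exceeding $H_\delta$. For large $n$ it exists, and $H_*\ge H_\delta/2$.

For every grid value $H\le H_*$, (3.5) bounds the RMSE by a constant times $\lambda(H)/\log n$. There are $O(\log n)$ grid values. By Chebyshev's inequality, all the corresponding intervals contain the true RTP with probability $1-O(1/\log n)$.

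On this event, $\widehat H\ge H_*$, and the intervals at $\widehat H$ and $H_*$ intersect. Since $\lambda$ is decreasing,

$$|\widehat{RTP}_{\widehat H}-RTP|\le3\lambda(H_*)\lesssim\mathcal R_n(\delta)\log n.$$

If $\delta=0$, then $H_*=H_0$, so $\widehat H=H_0$ on the same event. The last assertion follows from (3.5) with $H=H_0$. ∎
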